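# A SHORT PROOF OF THE RATE OPTIMALITY OF KERNEL PLUG-IN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a density or regression function on $[0,1]$ with $p\ge2$ bounded derivatives, and let $\Lambda$ be a nondegenerate differentiable functional. Goldstein and Messer (1992) showed that, when $p$ is large enough relative to the order of $\Lambda$, evaluating $\Lambda$ at a boundary-corrected kernel estimate gives the optimal rate. That rate is $n^{-(p-r)/(2p+1)}$ for an atomic functional of index $r$ and $n^{-1/2}$ for a smooth one. We give one short, self-contained proof of both results, for the same estimator and the same bandwidths. A product inequality bounds the estimation error and its derivatives by a single random function, and the rates follow from the second moment of that function.

We make explicit two uniformity conditions that the original proof uses tacitly. In regression, for bandwidths of order $n^{-1/2}$ only, we also use that the conditional variance is free of the mean, or continuous in it, over a compact range of means. Counterexamples show that none of the three conditions can simply be dropped.

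*AMS subject classifications.* Primary 62G05; secondary 62G20.
*Key words and phrases.* Plug-in estimators, optimal rates, Nadaraya–Watson estimator, undersmoothing.

## 1. Introduction

Suppose that $n$ independent observations depend on an unknown density or regression function $f$, and that the quantity of interest is a number $\Lambda(f)$, such as $f^{(r)}(x_0)$ or $\int f^2$. The obvious procedure is to form a kernel estimate $\hat f$ and report $\Lambda(\hat f)$. Goldstein and Messer (1992), hereafter GM, proved that this procedure is rate optimal for two large classes of functionals. A functional is *atomic* if its derivative contains a point evaluation, and it is then as hard to estimate as a derivative of $f$ at a point. It is *smooth* if its derivative is integration against a bounded weight, and undersmoothing then gives the rate $n^{-1/2}$.

This paper gives a simpler proof of these results, their Theorems 4.1 and 4.2.

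The main difficulty is that in regression $\hat f$ is a ratio whose denominator $\hat\rho$ estimates the design density $\rho$, and $\Lambda$ may involve derivatives of this ratio. Let $U$ and $V$ be the errors in the numerator and the denominator, and let $h=\hat f-f$. Clearing the denominator gives
$$\rho h=U-fV-Vh. \tag{1.1}$$
For a bandwidth $b$, define
$$[u](x)=\sum_{j=0}^{p-1}\frac{b^j}{j!}\,|u^{(j)}(x)|. \tag{1.2}$$
Leibniz's rule says that $[u_1u_2]\le[u_1][u_2]$ at each point. When $[V]$ is small, the last term of (1.1) can therefore be absorbed on the left, leaving $[h]\le C([U]+[V])$. This one inequality controls all the derivatives of $h$ that we need, in terms of sample averages. Both rates follow by integrating it.

GM treat the two classes separately. They quote a mean-square bound for the derivatives of the ratio. In the smooth case they add an auxiliary estimator, a bound based on the Kolmogorov–Smirnov statistic, a Taylor expansion of a second functional of $\hat\rho$, and an argument conditional on the design. They refer to Stone (1980) for the testing argument and to Messer and Goldstein (1993) for the kernel. The proof below needs none of these steps or references. It also removes the condition $p\ge m+2$ from the atomic theorem, where $m$ is the order of the functional. For $m=0$ it reaches the whole stated range of bandwidths, whereas the Sobolev step in GM requires $nb^3\to\infty$.

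Three points in the hypotheses need care.

1. The measures representing an atomic derivative must have total variation bounded uniformly in $f$.
2. The range of multiples of a rescaled bump function that may be added to $f$ must not shrink as the bump narrows.
3. GM write the conditional variance as $\sigma^2(x)$. We allow this, and also continuous dependence on the mean, with the mean ranging over a compact interval. This matters only when $m=0$ and $b$ is of order $n^{-1/2}$.

The proof in GM uses the first two conditions, although their definitions do not say so. Section 5 shows that the atomic theorem is false without either one, and that the smooth theorem can fail in the case singled out in the third if the variance is merely bounded.

The closest general alternative known to us is that of Newey (1994), who linearizes functionals of kernel estimators using uniform convergence rates. He obtains asymptotic normality, but needs more than two moments and a logarithmic margin in the bandwidth, so his results do not contain those considered here. Cattaneo, Crump and Jansson (2013) weaken such bandwidth conditions for weighted average derivatives.

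Our ingredients are classical. Identity (1.1) is the usual way to remove a random denominator; see Härdle and Marron (1985). Expression (1.2) is a rescaled, pointwise form of the standard Banach algebra norm on $C^{p-1}$. The perturbations used to prove optimality are those of Stone (1980) and GM. We compare them by the Hellinger affinity, following Le Cam (1973), with a counting step of the kind used by Birgé (2005). The kernel, its bias bound and its connection with a Green's function are due to Messer and Goldstein (1993). What is offered here is the reduction of both theorems to one pointwise inequality.

Sections 2 and 3 describe the models and the functionals, and Section 4 states the theorems. Section 5 contains examples, which are not used in the proofs of Section 6. The two required properties of the kernel are proved in the Appendix.

## 2. Notation and model assumptions

Fix an integer $p\ge2$ and $M>0$. For finite measures $\lambda=(\lambda_0,\dots,\lambda_s)$ on $[0,1]$, write
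$$\|h\|_{(\infty,s)}=\sum_{j=0}^s\|h^{(j)}\|_\infty,\qquad \|h\|_{(2,s,\lambda)}=\sum_{j=0}^s\Big\{\int (h^{(j)})^2\,d\lambda_j\Big\}^{1/2}.$$
The unknown $f$ lies in a subset $\mathscr W$ of $\mathscr W_p=\{f\in C^p[0,1]:\|f\|_{(\infty,p)}<M\}$. The letter $C$ denotes constants that do not depend on $n$, $b$, $x$ or $f\in\mathscr W$.

The regression model is of the type of Model 1 of Stone (1980).

**ASSUMPTION 2.1** (Regression). The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

1. $X$ has a fixed density $\rho\in C^p[0,1]$ with $\rho\ge\beta>0$.
2. Given $X=x$, the response has density $q(y|x,f(x))$ with respect to a measure $\varphi$. The function $q(y|x,t)$ is positive, jointly measurable and twice continuously differentiable in $t\in I$. Here $I$ is a compact interval containing the values of all $f\in\mathscr W$.
3. The law $q(\cdot|x,t)$ has mean $t$. Its variance is bounded and is either a function $\sigma^2(x)$ of $x$ alone or, more generally, continuous in $t$.
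4. With $\ell=\log q$ and primes denoting derivatives in $t$, there is $s_0>0$ such that, for all $x$ and $t$,
$$\int\ell' q\,d\varphi=0,\qquad \int\sup_{|s|\le s_0,\ t+s\in I}|\ell''(y|x,t+s)|\,q(y|x,t)\,\varphi(dy)\le C.$$

**ASSUMPTION 2.2** (Density estimation). The class $\mathscr W$ consists of probability densities, and the $X_i$ are independent with density $f$. In the atomic case each $f\in\mathscr W$ is strictly positive on $[0,1]$.

Let $K_b$ be the kernel of GM, given in (A.1), and put $g_b(x)=\int_0^1K_b(x,t)g(t)\,dt$. We use only that $K_b(\cdot,t)\in C^p[0,1]$ and that, for some $\alpha>0$ and all $0<b\le1$,
$$|\partial_x^jK_b(x,t)|\le Cb^{-1-j}e^{-\alpha|x-t|/b},\qquad 0\le j\le p, \tag{2.1}$$
$$\|g_b^{(j)}-g^{(j)}\|_\infty\le Cb^{p-j}\|g\|_{(\infty,p)},\qquad 0\le j<p,\quad g\in C^p[0,1]. \tag{2.2}$$
In regression the estimator, with $b=b_n$, is
$$\hat f(x)=\frac1{n\hat\rho(x)}\sum_{i=1}^nY_iK_b(x,X_i),\qquad \hat\rho(x)=\frac1n\sum_{i=1}^nK_b(x,X_i). \tag{2.3}$$
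If $\hat\rho$ has a zero, $\hat f$ may be defined arbitrarily. In density estimation we adopt the convention $Y_i=1$ and $\rho=\hat\rho=1$, so that the first formula in (2.3) gives the usual estimator. In both models $X$ has a bounded density, $E[Y^2|X]\le C$, and $E[YK_b(x,X)]=(\rho f)_b(x)$.

For a sequence of estimators $\hat\Lambda_n$ and an exponent $\gamma>0$, let
$$e_n(c)=\sup_{f\in\mathscr W}P_f\big(|\hat\Lambda_n-\Lambda(f)|>cn^{-\gamma}\big).$$
In Stone's terminology, $\gamma$ is an *upper bound* to the rate if every sequence satisfies
$$\liminf_n e_n(c)>0\ \text{ for all }c>0,\qquad \lim_{c\to0}\liminf_n e_n(c)=1. \tag{2.4}$$
A sequence *achieves* the rate $n^{-\gamma}$ if
$$\lim_{c\to\infty}\limsup_n e_n(c)=0. \tag{2.5}$$
The rate is *optimal* if it is achieved and $\gamma$ is an upper bound.

## 3. Classification and differentiability of functionals

**DEFINITION 3.1.** Let $0\le m<p$. A functional $\Lambda$ on $C^p[0,1]$ is *differentiable of order $m$* on $\mathscr W$ if there are linear functionals $T_f$, finite measures $\lambda$ and $\delta>0$ such that
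$$|\Lambda(f+h)-\Lambda(f)-T_fh|\le C\|h\|^2_{(2,m,\lambda)} \tag{3.1}$$
for all $f\in\mathscr W$ and all $h\in C^p[0,1]$ with $\|h\|_{(\infty,m)}\le\delta$.

**DEFINITION 3.2.** Such a functional is *atomic of index $r$* if
$$T_fh=\sum_{j=0}^r\int h^{(j)}\,d\mu_{j,f},\qquad \sup_{f\in\mathscr W}\sum_{j=0}^r|\mu_{j,f}|([0,1])<\infty, \tag{3.2}$$
for signed measures $\mu_{j,f}$, and $\mu_{r,f_0}(\{x_0\})\ne0$ for some $f_0\in\mathscr W$ and $x_0\in[0,1]$. It is *smooth* if $T_fh=\int_0^1hw_f$ with $\sup_{f\in\mathscr W}\|w_f\|_\infty<\infty$.

**DEFINITION 3.3.** In the atomic case, $(\Lambda,\mathscr W)$ is *nondegenerate* if the following holds for some such $f_0$ and $x_0$. There is a compactly supported $\psi\in C^p(\mathbf R)$ with $\psi^{(r)}(0)\neq0$ for which the functions $\psi_a(x)=a^{-p}\psi(a(x-x_0))$ satisfy
$$f_0+t\psi_a\in\mathscr W\qquad\text{for all }t\in[0,1]\text{ and all large }a. \tag{3.3}$$
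In the smooth case, $(\Lambda,\mathscr W)$ is *nondegenerate* if there are $f\in\mathscr W$ and $u\in C^p[0,1]$ such that $T_fu\ne0$ and $f+tu\in\mathscr W$ for all small $t>0$.

The bound in (3.2) and the uniformity in $a$ in (3.3) are the two tacit conditions mentioned in the Introduction. GM use the first when they normalize $|\mu_j|$ to a probability measure, and the second when they assert that their alternatives $f_n$ belong to $\mathscr W$. In all other respects these definitions ask no more than theirs.

## 4. Statement of results

In both theorems Assumption 2.1 or 2.2 holds, and $c_1,c_2$ are positive constants.

**THEOREM 4.1.** *Let $\Lambda$ be differentiable of order $m$ and atomic of index $r$ on $\mathscr W$, with $p\ge\max\{2,r+1,2m-r+1\}$. If $c_1n^{-1/(2p+1)}\le b_n\le c_2n^{-1/(2p+1)}$, then $\Lambda(\hat f)$ achieves the rate $n^{-(p-r)/(2p+1)}$. If $(\Lambda,\mathscr W)$ is nondegenerate, this rate is optimal.*

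**THEOREM 4.2.** *Let $\Lambda$ be differentiable of order $m$ and smooth on $\mathscr W$, with $p\ge\max\{2,2m+1\}$. If $c_1n^{-1/(4m+2)}\le b_n\le c_2n^{-1/(2p)}$, then $\Lambda(\hat f)$ achieves the rate $n^{-1/2}$. If $(\Lambda,\mathscr W)$ is nondegenerate, this rate is optimal.*

**REMARK.** The compactness of $I$ and the continuity of the variance in $t$ are needed only in Theorem 4.2, when $m=0$ and $nb_n^2\not\to\infty$. In every other case a bounded conditional variance suffices.

## 5. Examples

The first example uses the weaker condition on $p$. The other three explain the hypotheses. All concern regression with $\rho\equiv1$, and the first three have standard normal errors.

**EXAMPLE 1** [$\Lambda(f)=f'(0)^2$]. On $\mathscr W_p$ we have $T_fh=2f'(0)h'(0)$ with remainder $h'(0)^2$, so $m=r=1$. Theorem 4.1 applies already at $p=2$ and gives the optimal rate $n^{-1/5}$.

**EXAMPLE 2** [Uniformity in (3.3)]. Let $\Lambda(f)=f(0)$ and $\mathscr W=\mathscr W_{p+1}\subset\mathscr W_p$. If the range of $t$ could depend on $a$, every smooth bump would be admissible, because $\mathscr W$ is open in $C^{p+1}[0,1]$. But Theorem 4.1 with $p+1$ in place of $p$ gives a rate faster than $n^{-p/(2p+1)}$, so the latter is not optimal.

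**EXAMPLE 3** [The bound in (3.2)]. Let $p\ge3$ and $\mathscr W=\mathscr W_p$. For $l\ge1$ choose smooth functions $\chi_l$ with disjoint supports in $(0,M/2)$ such that $|\chi_l|,|\chi_l'|,|\chi_l''|\le2^{-l}$. Choose $u_l$ with $\chi_l(u_l)>0$, put $s_l=\chi_l(u_l)/l$, and let
$$\Lambda(f)=f(0)+\sum_l\chi_l(f(1))\,\frac{f(s_l)-f(0)}{s_l}.$$
Then (3.1) holds with $m=1$, with $\lambda_0$ the unit mass at $1$ and $\lambda_1=\sum_l2^{-l}\,\mathrm{Unif}[0,s_l]$. Each $T_f$ is a nonzero finite combination of point evaluations, so has index $0$. The $T_f$ are also uniformly bounded on $C^p[0,1]$, as GM require.

Take a small smooth $\psi$ supported in $[1/2,3/2]$ with $\psi(1)>0$. Compare the constant function $u_l$ with $u_l+\psi_a$, where $x_0=0$ and $a=1/s_l$. For $n=\lceil a^{2p+1}\rceil$ the quantity $n\int\psi_a^2$ is bounded in $l$, while the two values of $\Lambda$ differ by at least $l\,\psi(1)n^{-p/(2p+1)}$. By (6.1) and (6.3) with $J=1$, no estimator achieves the rate $n^{-p/(2p+1)}$.

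**EXAMPLE 4** [A discontinuous variance]. Let $M=1/2$ and $I=[-1/2,1/2]$. For $l\ge2$ put
$$\theta_l(t)=64^{-l}\exp\{-16^l(t-2^{-l})^2\}.$$
At mean $t$, let $Y=\pm8^l$ with probability $\theta_l(t)/2$ each, and $Y=\pm1$ with probability $\{1\pm t-\sum_l\theta_l(t)\}/2$. The variance is bounded, since $|t-2^{-l}|\ge2^{-l-2}$ for all but at most one $l$. Assumption 2.1(4) holds since $\sum_l16^l64^{-l}<\infty$. Only the continuity of the variance fails.

Let $\Lambda(f)=\int f$ if $\|f\|_\infty\le1$, and $\Lambda(f)=2$ otherwise. This functional is smooth of order $0$ on $\mathscr W_p$. Take $f\equiv2^{-l}$, $n=64^l$ and $b=cn^{-1/2}$, where $0<c<k(0)$ and $k$ is defined in the Appendix. With probability tending to $1-e^{-1/2}$, some observation has $X_i\in[1/4,3/4]$ and $|Y_i|=\sqrt n$. The sign of the first such $Y_i$ is a fair coin, independent of the remaining data. Its contribution to $\hat f(X_i)$ has absolute value tending to $k(0)/c>1$, because $\|\hat\rho-1\|_\infty\to0$ in probability by the proof of Lemma 6.1. Hence $P_f(\Lambda(\hat f)=2)$ stays away from $0$, and the plug-in estimator is not uniformly consistent.

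## 6. Proofs

We prove Theorems 4.1 and 4.2 together. Let $\gamma=(p-r)/(2p+1)$ in the atomic case and $\gamma=1/2$ in the smooth case.

### Upper bound

Write $\mathcal A(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity, and here let $P_f$ be the law of one observation. Given $f_0\in\mathscr W$, put $D(g)=\int g^2$ in regression and $D(g)=\int g^2/f_0$ in density estimation, with $0/0=0$. If $f_0+g\in\mathscr W$ and $\|g\|_\infty$ is small, then
$$\mathcal A(P_{f_0},P_{f_0+g})\ge1-CD(g). \tag{6.1}$$
For densities this follows from $(\sqrt{f_0+g}-\sqrt{f_0})^2\le g^2/f_0$. In regression, the inequality $e^z\ge1+z$, Taylor's formula and Assumption 2.1(4) give, at each $x$,
$$\int\sqrt{q_tq_{t+s}}\,d\varphi\ge1+\frac12\int(\ell_{t+s}-\ell_t)\,q_t\,d\varphi\ge1-Cs^2.$$
Put $t=f_0(x)$ and $s=g(x)$, and integrate against $\rho$.

We next find $f_0\in\mathscr W$, $\kappa\neq0$ and functions $g_N$, defined for large real $N$ and tending uniformly to $0$, such that for $0\le t\le1$
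$$f_0+tg_N\in\mathscr W,\qquad D(g_N)\le C/N,\qquad N^\gamma\{\Lambda(f_0+tg_N)-\Lambda(f_0)\}\to\kappa t. \tag{6.2}$$

In the atomic case take $g_N=\psi_a$ with $a=N^{1/(2p+1)}$. Then $D(g_N)\le Ca^{-2p-1}$, and dominated convergence gives
$$N^\gamma T_{f_0}g_N=\sum_{j=0}^ra^{j-r}\int\psi^{(j)}(a(x-x_0))\,d\mu_{j,f_0}\ \to\ \psi^{(r)}(0)\,\mu_{r,f_0}(\{x_0\})=\kappa.$$
The remainder in (3.1) is $O(a^{2m-2p})=o(N^{-\gamma})$, since $p>2m-r$.

In the smooth case take $f$ and $u$ from Definition 3.3. On some interval $[0,t_0]$ the function $t\mapsto\Lambda(f+tu)$ has derivative $T_{f+tu}u$ and is not constant. Its derivative therefore has a nonzero value $\kappa$ at an interior point $t_1$. Put $f_0=f+t_1u$ and $g_N=N^{-1/2}u$. For densities, $f_0\pm\varepsilon u\ge0$ for some $\varepsilon>0$, so $D(u)\le\varepsilon^{-2}$. Now (6.2) follows from (3.1).

Fix $A>0$, an integer $J\ge1$ and $0<c<|\kappa|A^\gamma/(2J)$. Let $N=n/A$ and, for $0\le i\le J$, put
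$$f_i=f_0+(i/J)g_N,\qquad Q_i=P_{f_i}^{\,n},\qquad E_i=\{|\hat\Lambda_n-\Lambda(f_i)|\le cn^{-\gamma}\}.$$
By (6.2) the events $E_i$ are disjoint for large $n$, and each $Q_i(E_i^c)\le e_n(c)$. Since $E_1,\dots,E_J$ lie in $E_0^c$, one of them has $Q_0(E_i)\le e_n(c)/J$. Split the affinity over this $E_i$ and its complement. By (6.1) and the Cauchy–Schwarz inequality,
$$(1-CA/n)^n\le\mathcal A(Q_0,Q_i)\le\sqrt{Q_0(E_i)}+\sqrt{Q_i(E_i^c)}\le(1+J^{-1/2})\sqrt{e_n(c)}. \tag{6.3}$$
Thus $\liminf_ne_n(c)\ge e^{-2CA}(1+J^{-1/2})^{-2}$, where $C$ does not depend on $A$ or $J$. For any given $c$, taking $J=1$ and $A$ large proves the first part of (2.4). Letting $c\to0$, and then $A\to0$ and $J\to\infty$, proves the second. □

### Achievability

In both theorems $b\to0$ and $nb^{2m+2}$ is bounded away from $0$. We may assume $b\le1$. With $[\,\cdot\,]$ as in (1.2), put
$$U=\frac1n\sum_{i=1}^nY_iK_b(\cdot,X_i)-\rho f,\qquad V=\hat\rho-\rho,\qquad R=[U]+[V],\qquad v^2=b^{2p}+\frac1{nb}.$$

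**LEMMA 6.1.** *Uniformly over $f\in\mathscr W$:*

(i) *$ER(x)^2\le Cv^2$ for every $x$;*

(ii) *$E|\int wU|+E|\int wV|\le C\|w\|_\infty(b^p+n^{-1/2})$ for every bounded measurable $w$;*

(iii) *$b^{-m}\sup_xR(x)\to0$ in probability.*

**PROOF.** The function $V$ is either $0$ or has the form of $U$ with $Y=f=1$, so it suffices to treat $U$. By (2.2), $[EU]\le Cb^p$, which is small enough for all three claims. It remains to consider $Z=U-EU$.

For $j\le p$, the variable $Z_j(x)=b^jZ^{(j)}(x)$ is the centered average of $n$ independent copies of $\xi=Yb^j\partial_x^jK_b(x,X)$. By (2.1),
$$|\xi|\le C|Y|\,b^{-1}e^{-\alpha|x-X|/b}. \tag{6.4}$$
Hence $EZ_j(x)^2\le C/(nb)$, which proves (i). Likewise, $\int wZ$ is the centered average of copies of $Y\int w(x)K_b(x,X)\,dx$. This variable is at most $C\|w\|_\infty|Y|$ in absolute value, which proves (ii).

For (iii), the fundamental theorem of calculus gives, for $j<p$ and $\nu\in\{2,4\}$,
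$$\sup|Z_j|^\nu\le\int|Z_j|^\nu+\frac\nu b\int|Z_j|^{\nu-1}|Z_{j+1}|\le\frac Cb\int\big(|Z_j|^\nu+|Z_{j+1}|^\nu\big). \tag{6.5}$$
Split $Y$ according as $|Y|>L$ or $|Y|\le L$, and write $Z=Z^>+Z^\le$ correspondingly. Let $\tau(L)=\sup_fE_f[Y^2\mathbf 1(|Y|>L)]$. Integrating the square of (6.4) in $x$ gives $E\int(Z_j^>)^2\le C\tau(L)/(nb)$. For the bounded part, the fourth moment of a centered average gives
$$EZ_j^\le(x)^4\le CL^4\{(nb)^{-3}+(nb)^{-2}\}\le CL^4(nb)^{-2}.$$
Apply (6.5) to the two parts, with $\nu=2$ and $\nu=4$ respectively:
$$b^{-2m}E\sup[Z^>]^2\le\frac{C\tau(L)}{nb^{2m+2}},\qquad b^{-4m}E\sup[Z^\le]^4\le\frac{CL^4\,b}{(nb^{2m+2})^2}.$$
If $nb^{2m+2}\to\infty$, take $L=0$ and (iii) follows. In general, let $n\to\infty$ and then $L\to\infty$. This proves (iii) provided $\tau(L)\to0$, which is trivial when $Y=1$.

In regression let $G_L(x,t)=\int_{|y|>L}y^2q(y|x,t)\,\varphi(dy)$. It is continuous in $t$, since the full second moment is continuous by assumption and the integral over $|y|\le L$ is continuous by Scheffé's lemma. By Dini's theorem, $\sup_{t\in I}G_L(x,t)\downarrow0$ for each $x$. Dominated convergence now gives $\tau(L)\le\int\sup_tG_L(x,t)\rho(x)\,dx\to0$. □

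Fix a small constant $\varepsilon>0$ and let $\Omega=\{\sup R\le\varepsilon b^m\}$. By (iii), $P_f(\Omega)\to1$ uniformly in $f$. On $\Omega$ the denominator $\hat\rho$ is positive, so $h=\hat f-f$ lies in $C^p[0,1]$. Expanding $U=(\rho+V)(f+h)-\rho f$ gives (1.1). Since $[f]$ and $[1/\rho]$ are bounded, the product inequality yields
$$[h]\le[1/\rho]\big([U]+[f][V]+[V][h]\big)\le C_0R+C_0\varepsilon[h]$$
for a constant $C_0$. If $C_0\varepsilon\le1/2$, then $[h]\le2C_0R$. That is, on $\Omega$,
$$|h^{(j)}(x)|\le Cb^{-j}R(x),\qquad 0\le j<p,\quad x\in[0,1]. \tag{6.6}$$
In particular $\|h\|_{(\infty,m)}\le C\varepsilon\le\delta$ for small $\varepsilon$, so (3.1) applies. On $\Omega$ we obtain
$$|\Lambda(\hat f)-\Lambda(f)|\le|T_fh|+Cb^{-2m}\sum_{j=0}^m\int R^2\,d\lambda_j. \tag{6.7}$$
By (i), the last term has expectation at most $Cb^{-2m}v^2$.

In the atomic case, (6.6) gives $|T_fh|\le Cb^{-r}\sum_j\int R\,d|\mu_{j,f}|$ on $\Omega$. By (i) and (3.2), this bound has expectation at most $Cb^{-r}v$. The choice of bandwidth makes $v\le Cb^p$. The right side of (6.7) therefore has expectation over $\Omega$ at most
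$$C(b^{p-r}+b^{2p-2m})\le Cb^{p-r}\le Cn^{-\gamma}.$$

In the smooth case, integrate (1.1) against $w_f/\rho$:
$$T_fh=\int\frac{w_f}\rho\,U-\int\frac{w_ff}\rho\,V-\int\frac{w_f}\rho\,Vh.$$
The first two integrals are covered by (ii). By (6.6), the third is at most $C\int R^2$ in absolute value on $\Omega$. The right side of (6.7) therefore has expectation over $\Omega$ at most
$$C\Big(b^p+n^{-1/2}+b^{2p-2m}+\frac1{nb^{2m+1}}\Big)\le Cn^{-1/2},$$
by the two bounds on $b_n$ and because $p\ge2m$.

In either case Markov's inequality gives $e_n(c)\le C/c+\sup_fP_f(\Omega^c)$, which proves (2.5). □

## APPENDIX

### A.1. The kernel

Let $z_1,\dots,z_p$ be the roots of $1+(-1)^pz^{2p}=0$ with negative real part. They satisfy $\operatorname{Re}z_i\le-\alpha$, where $\alpha=\sin(\pi/2p)$. Define
$$k(u)=-\frac1{2p}\sum_{i=1}^pz_ie^{z_i|u|}=\frac1{2\pi}\int_{\mathbf R}\frac{\cos\omega u}{1+\omega^{2p}}\,d\omega,$$
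where the second equality follows by residues. The integral shows that $k\in C^{2p-2}$, that $k(0)>0$, and that $k+(-1)^pk^{(2p)}$ is the unit mass at $0$.

For $p\le l<2p$, let $\phi_l$ be the linear combination of the functions $e^{z_iu}$ whose derivatives of orders $p,\dots,2p-1$ vanish at $0$, except that $\phi_l^{(l)}(0)=1$. The system defining it is of Vandermonde type, so $\phi_l$ exists and is unique, and hence is real. For $u,v\ge0$, using right derivatives at $0$, put
$$B(u,v)=\sum_{l=p}^{2p-1}(-1)^{l+1}k^{(l)}(u)\,\phi_l(v).$$
Formula (A.24) of GM is then
$$K_b(x,t)=\frac1b\left\{k\Big(\frac{x-t}b\Big)+B\Big(\frac xb,\frac tb\Big)+B\Big(\frac{1-x}b,\frac{1-t}b\Big)\right\}. \tag{A.1}$$

### A.2. Properties

**PROPOSITION A.1.** *The kernel (A.1) satisfies $K_b(\cdot,t)\in C^p[0,1]$, (2.1) and (2.2).*

**PROOF.** The function $B$ is smooth, and each of its derivatives is $O(e^{-\alpha(u+v)})$. Both $x+t$ and $2-x-t$ are at least $|x-t|$. Hence, for $x\ne t$,
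$$|\partial_x^j\partial_t^lK_b(x,t)|\le Cb^{-1-j-l}e^{-\alpha|x-t|/b},\qquad j+l\le2p-1. \tag{A.2}$$
These derivatives are continuous across the diagonal when $j+l\le2p-2$. Since $p\le2p-2$, the first two claims follow.

Now let $0<x<1$ and $p\le l<2p$. By the choice of the $\phi_l$, the $l$th derivatives in $t$ of the first two terms of (A.1) cancel at $t=0$. The third term is evaluated there at $v=1/b$. By symmetry the same happens at $t=1$, so
$$|\partial_x^j\partial_t^lK_b(x,t)|\le Cb^{-1-j-l}e^{-\alpha/b},\qquad t\in\{0,1\},\quad j<p. \tag{A.3}$$

As a distribution in $t\in(0,1)$, the expression $K_b+(-1)^pb^{2p}\partial_t^{2p}K_b$ is the unit mass at $x$. Integrate it against $g$, and integrate by parts $p$ times:
$$g(x)-g_b(x)=b^{2p}\int_0^1\partial_t^pK_b(x,t)\,g^{(p)}(t)\,dt+b^{2p}\sum_{l=p}^{2p-1}(-1)^{p+l+1}\,\partial_t^lK_b(x,t)\,g^{(2p-1-l)}(t)\Big|_{t=0}^{t=1}.$$
Differentiate $j<p$ times in $x$. This may be done under the integral sign, since $\partial_x^{p-2}\partial_t^pK_b$ is Lipschitz in $x$ and smooth off the diagonal. By (A.2), the integral term contributes at most $Cb^{p-j}\|g^{(p)}\|_\infty$. By (A.3), the boundary terms contribute at most $Cb^{-j}e^{-\alpha/b}\|g\|_{(\infty,p)}\le Cb^{p-j}\|g\|_{(\infty,p)}$. This proves (2.2) on $(0,1)$, and continuity extends it to the endpoints. □
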